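# Limits of Ising universality in many-body quantum chaos with time reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shivam and Chan proposed that the spectral form factor (SFF) of a chaotic ring with global time reversal symmetry (TRS) has the universal Ising scaling function $2\cosh x$. We study how far this extends to brick-wall circuits $U=W^TW$, where $W$ has independent, identically distributed gates, at every fixed local dimension $q\ge2$. For any gate distribution with a gapped second moment, we prove that at large depth $t$ the SFF on $L$ sites is $2e^{m_tL}\cosh(w_tL)$, up to an error $e^{Ct-cL}$. The prefactor cannot be dropped. For entangling dual-unitary gates dressed with Haar-random one-site unitaries, the scaling function changes sharply from $2\cosh x$ to $2e^x$ when the probability that a one-site operator remains a one-site operator crosses $1/q$. Both behaviours persist on open sets of dressed gates, including qubit gates that are not dual-unitary. For all entangling dressed gates, any scaling function lies between these two, and the Thouless time is at least $(1-o(1))\log_qL$, which is attained. Lastly, for even $q$, antisymmetric gates on one time reversal axis preserve TRS but force $w_t=0$. With Haar gates the scaling function is then $2e^{-x}$.

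## I. Introduction

Chaotic quantum systems are expected to share their fine spectral statistics with random matrix theory (RMT) [1]. In an extended system this agreement takes time to set in. Before the Thouless time, different regions pair their Feynman paths differently, and the SFF rises above its RMT value in a "bump" [2,3]. When time and size grow together, the bump is described by a function of $x=L/L_{\rm Th}(t)$, where $L_{\rm Th}$ is the Thouless length [4]. Such functions are candidates for a universality beyond RMT.

Wu, Shivam and Chan [5] identified a minimal setting for this question. A circuit with global TRS and no periodicity in time has two local pairings, time-parallel and time-reversed. These act as Ising spins, and on a ring a dilute gas of domain walls gives

$$\kappa(x)=2\cosh x. \tag{1}$$

Reference [5] derives (1) twice at $q=\infty$ and once in a Ginibre model, tests it numerically, and proposes it for generic chaotic chains with global TRS.

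Does the symmetry fix the scaling function? We show that it fixes the number of exponentials, which is two, but not their exponents. Equation (1) holds on one open set of nearest-neighbour gates and fails on another. On the second set the bump comes from *magnons*, small domains of the opposite pairing that persist through the circuit.

Section II summarises the results and earlier work. Section III defines the models, and Sec. IV sets up the averaged circuit. Section V treats the SFF, and Sec. VI gives a discussion. Technical proofs are in the appendices.

## II. Results overview

All results hold at fixed finite $q$, with periodic boundary conditions and without time translation symmetry.

- **Two exponentials** (Theorem 1). A gap in the second moment of one gate implies $K\simeq2e^{m_tL}\cosh(w_tL)$ for large $t$ and $L\gg t$. Here $w_t$ is the domain wall fugacity and $m_t$ is the magnon contribution.
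- **A transition** (Theorem 2). For entangling dual-unitary gates with Haar one-site dressing, the threshold between $2\cosh x$ and $2e^x$ is exact. Both sides are stable under small changes of the gate.
- **Sharp bounds** (Theorem 3). For entangling dressed gates, $2\cosh x\le\kappa(x)\le2e^x$ and $L_{\rm Th}(t)\le Ctq^t$.
- **A class without domain walls** (Theorem 4). A staggered version of TRS has $w_t=0$. With Haar gates its SFF approaches RMT from below.

In the table, $\mu=2q/(q^2+1)$, and $p_1$ is the probability that a gate moves a one-site operator entirely to the other site.

| Gates | $1/L_{\rm Th}(t)$, up to $e^{o(t)}$ | $\kappa(x)$ |
|---|---|---|
| Haar | $\mu^t$ | $2\cosh x$ |
| Dressed dual-unitary, $p_1<1/q$ | $q^{-t}$ | $2\cosh x$ |
| Dressed dual-unitary, $1/q<p_1<1$ | $p_1^t$ | $2e^x$ |
| Haar, staggered ($q$ even) | $\mu^{2t}$ | $2e^{-x}$ |

The Ising description of [5] was extended to twisted boundary conditions in [6]. The function $2\cosh x$ was also predicted for the second moment of output probabilities in [7], where isolated defects give $2e^x$ in higher dimensions. For Haar brick-wall circuits that moment converges at logarithmic depth [8], and such circuits are now known to form designs at this depth [9]. Our concern is the shape of the crossover for general gates.

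The competition between magnons and domain walls is not our idea. Bensa and Žnidarič [10] found numerically a change in the late-time relaxation of purity, at the same qubit gate as our threshold. Jonay and Zhou [11] explained it by this competition and computed the light-ray magnon rate. The domain wall cost $q^{-t}$ for dual-unitary gates is predicted by membrane theory [12]. Foligno and Bertini [13] proved the corresponding purity decay from generic states when the entangling power is large enough. We bound both rates for every nonzero entangling power, show that the bounds are stable, and prove that they decide the scaling function of the SFF.

## III. Models

### A. Circuits with global TRS

Take a ring of $L$ qudits, with $L$ divisible by 4. Let $W=W_t\cdots W_1$, where layer $s$ acts on the bonds $(j,j+1)$ with $j\equiv s \pmod 2$. The gates $u$ are drawn independently from a distribution $\nu$ on $U(q^2)$. Define

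$$U=W^TJW,\qquad K(t,L)=\overline{|\operatorname{Tr}U|^2}.$$

The *plain* circuit has $J=1$. For Haar gates it is the global TRS Haar-random model without local TRS of [5], whose time variable is our $t-1$.

For even $q$, the *staggered* circuit has $J=(y\otimes1)^{\otimes L/2}$, with $y$ a real antisymmetric orthogonal matrix. Both circuits satisfy $U^T=U$. The RMT value of the SFF is $K_{\rm RMT}=2/(1+q^{-L})$.

### B. Gate ensembles

Let $G$ be the map $X\mapsto\overline{u^{\otimes2}Xu^{\dagger\otimes2}}$, and let $P$ be this map for Haar gates. We call $\nu$ **mixing** if $g=\|G-P\|<1$, in the operator norm on Hilbert–Schmidt space.

We call $\nu$ **dressed** if $u=(v_1\otimes v_2)u_0(v_3\otimes v_4)$, with independent Haar one-site unitaries $v_i$. The core $u_0$ may be fixed or random.

Evolve a normalised traceless one-site operator through a dressed gate. Let $p_0,p_1,p_2$ be its average squared weights on the same site only, the other site only, and both sites. The gate is **entangling** if $p_2>0$. It is **dual-unitary** [14] if $p_0=0$, which is equivalent to unitarity of $u$ as a map from its two left legs to its two right legs. A *neighbourhood* of a dressed distribution consists of the dressed distributions with nearby $(p_0,p_1)$.

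*Examples.* The following cores are dual-unitary. The values of $p_1$ follow by evolving Pauli matrices or matrix units.

1. The XYZ gate $\exp(i\sum_\alpha a_\alpha\sigma^\alpha\otimes\sigma^\alpha)$ with $a_x=a_y=\pi/4$ has $p_1=(1+2\sin^22a_z)/3$.
2. A diagonal gate with independent Gaussian phases of variance $v$, followed by SWAP, has $p_1=[2+(q-1)e^{-2v}]/(q+1)$.
3. The gate ${\rm SWAP}\cdot{\rm diag}(e^{2\pi i\theta ab/q})$ has $p_1=1$ at $\theta=0$ and $p_1=1/(q+1)$ at $\theta=1$.

## IV. Pairings and averaged circuits

### A. Pairing states

Give each site the space ${\rm End}(\mathbb C^q\otimes\mathbb C^q)$, with $\langle X|Y\rangle=q^{-2}\operatorname{Tr}X^\dagger Y$. The identity $|{\uparrow}\rangle$ and the swap $|{\downarrow}\rangle$ are the time-parallel and time-reversed pairings. They are unit vectors with overlap $1/q$, and we call their span the spin space.

The contraction $G$ fixes $|\sigma\sigma\rangle$ and $\langle\sigma\sigma|$ for $\sigma={\uparrow},{\downarrow}$. It commutes with the *spin flip*, which is left multiplication by the swap on every site. For an interval or ring $I$, let $P_I$ project onto the span of the two uniform configurations, and put $Q_I=1-P_I$. On one bond, $P_I=P$.

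Write $M_{s,s'}$ for the product of the averaged layers $s+1,\dots,s'$. For a one-site matrix $X$, put $b_X=q|X)(X|$, where $|X)=\sum X_{jk}|jk\rangle$. Since $\operatorname{Tr}U=(J|W\otimes W|1)$,

$$K(t,L)=\langle b'|M_{0,t}|b\rangle. \tag{2}$$

Here $b=b_1^{\otimes L}$, and $b'$ is the product of the factors $b_1$ and $b_y$ prescribed by $J$. The spin flip fixes $b_1$ and reverses the sign of $b_y$.

The following estimates hold for mixing $\nu$, with constants depending only on $q$ and an upper bound on $g$.

**Lemma 1. Gap.** *There is $\gamma\in(0,1]$ with the following property. Let $I$ be an interval or ring of even length, $G_1$ a layer covering $I$, and $G_2$ the layer on its remaining bonds. Then $\|G_2G_1-P_I\|\le e^{-2\gamma}$.*

**Lemma 2. Separated defects.** *Let $M$ consist of $r$ consecutive layers. If the $r$-neighbourhoods of intervals $B_1,\dots,B_k$ are disjoint intervals, then $Q_{B_1}\cdots Q_{B_k}M$ and $MQ_{B_1}\cdots Q_{B_k}$ have norm at most $e^{-\gamma k(r-1)}$.*

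**Lemma 3. Smoothing of the boundary states.** *For every $\varepsilon>0$ there is $s$ such that, whenever $L,t\ge s$, both $\|M_{0,s}b\|$ and $\|M_{t-s,t}^\dagger b'\|$ are at most $e^{\varepsilon L}$.*

*Proof.* See Appendix A.

### B. Dressed gates

A layer of dressed gates projects every site onto its spin space. Put $h=q^2-1$. An orthonormal basis of the spin space is

$$|\circ\rangle=|{\uparrow}\rangle,\qquad|\bullet\rangle=h^{-1/2}(q|{\downarrow}\rangle-|{\uparrow}\rangle)=h^{-1/2}\sum_o o\otimes o,$$

where $o$ runs over a traceless Hermitian basis with $q^{-1}\operatorname{Tr}oo'=\delta_{oo'}$. We call $\bullet$ a particle. In the basis $\circ\circ,\bullet\circ,\circ\bullet,\bullet\bullet$,

$$G=\begin{pmatrix}1&0&0&0\\0&p_0&p_1&p_2/\sqrt h\\0&p_1&p_0&p_2/\sqrt h\\0&p_2/\sqrt h&p_2/\sqrt h&1-2p_2/h\end{pmatrix}. \tag{3}$$

To check this standard form, note that the complement of the range of $P$ is spanned by one flip-even and one flip-odd vector. Both are eigenvectors of $G$ and of site exchange, so $G$ is symmetric and left–right symmetric. The second column is the definition of the $p_i$. The remaining entries follow from $G|\sigma\sigma\rangle=|\sigma\sigma\rangle$.

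The two nontrivial eigenvalues are $p_0-p_1$ and $1-p_2(q^2+1)/h$. Hence every entangling dressed gate is mixing.

The projection of $b_1$ onto the spin space is

$$\tfrac q{q+1}(|{\uparrow}\rangle+|{\downarrow}\rangle)=|\circ\rangle+\zeta|\bullet\rangle,\qquad\zeta^2=\tfrac{q-1}{q+1}. \tag{4}$$

The operator $q^2|00\rangle\langle00|$ has the same projection. Therefore the plain dressed circuit has $K=q^{2L}\overline{|\langle0|W|0\rangle|^4}$.

## V. Spectral form factor

### A. Two exponentials

**Theorem 1. General form of the SFF.** *Let $\nu$ be mixing, and let the circuit be plain or staggered. For $t\ge t_0$ there are real numbers $m_t$ and $w_t\ge0$, with $|m_t|+w_t\le e^{-ct}$, such that*

$$\big|K(t,L)-2e^{m_tL}\cosh(w_tL)\big|\le e^{Ct-cL}\qquad\text{for all }L\in4\mathbb N.$$

*The positive constants $c,C,t_0$ depend only on $q$ and an upper bound on $g$.*

We define $L_{\rm Th}(t)=1/(|m_t|+w_t)$. The Thouless time is the first $t\ge t_0$ with $L_{\rm Th}(t)\ge L$. A *scaling function* $\kappa(x)$ is a limit of $K$ as $t\to\infty$ with $L/L_{\rm Th}(t)\to x\in(0,\infty)$. The error term vanishes in this limit.

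*Proof.* We use a block expansion, in the spirit of [15].

*Step 1: cutting the ring.* Let $\ell\in\{4t,4t+4\}$, $L=n\ell$ and $t_1=\lfloor t/2\rfloor$. After layer $t_1$ in (2), insert on each block $B$ of $\ell$ sites

$$1=|{\uparrow}^\ell\rangle\langle{\uparrow}^\ell|+|{\downarrow}^\ell\rangle\langle{\downarrow}^\ell|+R .$$

Here $\|R\|\le1$ and $\|R-Q_B\|=q^{-\ell}$. This gives $K=\sum_\omega Z(\omega)$ over words $\omega\in\{{\uparrow},{\downarrow},*\}^n$, with $*$ standing for $R$. Let $X_\omega$ be the inserted operator.

In a block labelled $\sigma$, the uniform region shrinks by at most one site per layer at each end. Every gate on the central bond therefore acts on $\sigma\sigma$ and can be deleted. If $\omega$ contains a spin, $Z(\omega)$ is thus a product over the segments $\sigma*^k\sigma'$ between consecutive spins.

Each segment has an even number of factors $b_y$, so its weight is invariant under the spin flip. Call the weight $\alpha_k$ if $\sigma=\sigma'$, and $\beta_k$ otherwise. These numbers are real, because all the maps preserve Hermiticity. They satisfy

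$$\alpha_0=1,\qquad\alpha_k=Z({\uparrow}*^k),\qquad\beta_k^2=Z({\uparrow}*^k{\downarrow}*^k).$$

*Step 2: bounding the weights.* By Lemma 3,

$$|Z(\omega)|\le e^{2\varepsilon n\ell}\,\|M_{t_1,t-s}X_\omega M_{s,t_1}\|. \tag{5}$$

Suppose $\omega$ has $k$ stars and $2\le n\le2k$. Expand each $R$ as $Q_B+(R-Q_B)$. From any set of blocks one can select at least a third, no two of them adjacent. Lemma 2 then bounds the norm in (5) by

$$\big(q^{-\ell}+e^{-\gamma(t_1-s-1)/3}\big)^k.$$

For $\omega={\uparrow}{\downarrow}$, Lemma 1 on the ring bounds it by $2q^{-\ell}+e^{-\gamma(t_1-s-1)}$. Take $\varepsilon=\gamma/1000$ and $\eta=e^{-\gamma t/8}$. For large $t$,

$$|\alpha_k|,|\beta_k|\le\eta^k\ (k\ge1),\qquad|\beta_0|\le\eta,\qquad|Z(*^n)|\le\eta^n\ (n\ge2). \tag{6}$$

*Step 3: summing over words.* Put $f_\pm(z)=\sum_{k\ge0}(\alpha_k\pm\beta_k)z^{k+1}$. Marking the segment that contains the origin gives

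$$\sum_{n\ge1}z^n\big[K(t,n\ell)-Z(*^n)\big]=\sum_\pm\frac{zf_\pm'(z)}{1-f_\pm(z)}. \tag{7}$$

On the disc $|z|\le\eta^{-1/3}$ we have $f_\pm(z)=z+O(\eta^{1/3})$. By Rouché's theorem, $1-f_\pm$ has exactly one zero $z_\pm$ there. It is real, and $z_\pm=1+O(\eta)$.

Expanding each $G$ in a fixed basis of one-site maps gives $K(t,L)=\operatorname{tr}\mathcal T^{L/4}$, for a spatial transfer matrix $\mathcal T$ of dimension at most $q^{8t}$. Compare poles and residues in (7). Exactly two eigenvalues of $\mathcal T$, counted with multiplicity, have $|\Lambda|^{\ell/4}\ge\eta^{1/3}$. They satisfy $\Lambda^{\ell/4}=1/z_\pm$.

The two choices of $\ell$ give $\Lambda^t=1+O(\eta)$ and $\Lambda^{t+1}=1+O(\eta)$, so $\Lambda=1+O(\eta)$. Since $\Lambda^t>0$ and $t\eta\to0$, both eigenvalues are positive. Write them as $e^{4(m_t\pm w_t)}$. All other eigenvalues have modulus at most $e^{-\gamma/24}$, and together contribute at most $q^{8t}e^{-\gamma L/96}$. ∎

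We record a consequence. Take $\ell=4t$, and put $\mathcal A=\sum_{k\ge1}2^k|\alpha_k|$ and $\mathcal B=\sum_{k\ge0}2^k|\beta_k|$. Then

$$z_\pm=1-\sum_{k\ge1}\alpha_k\mp\sum_{k\ge0}\beta_k+O(\mathcal A^2+\mathcal B^2).$$

Subtracting the equations $f_\pm(z_\pm)=1$ also gives $z_+-z_-=O(\mathcal B)$. Hence

$$|m_t|\le C(\mathcal A+\mathcal B^2),\qquad w_t\le C\mathcal B. \tag{8}$$

### B. Lower bounds

Adding one qudit $j$ to a subsystem $A$ of a pure state changes its purity by at most a factor $q$:

$$q^{-1}\operatorname{Tr}\rho_A^2\le\operatorname{Tr}\rho_{A\cup j}^2\le q\operatorname{Tr}\rho_A^2. \tag{9}$$

The first inequality follows by projecting onto operators that are trivial on $j$. The second is the first applied to complements.

**Lemma 4. Magnon and domain wall contributions.** *For the plain circuit with entangling dressed gates, $K(t,L)\ge2(1-e^{-L/18})$. For $t\ge t_0$,*

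$$m_t+w_t\ge c\max(p_1^t,\ q^{-t}/t).$$

*Proof.* Theorem 1 gives $m_t+w_t=\lim_LL^{-1}\ln K$.

By (3) and (4), all particle histories have nonnegative weight. Keep only those that start with particles on left inputs of the first layer and move every particle right in every layer. Such particles never meet, so $K\ge(1+\zeta^2p_1^t)^{L/2}$. This gives the bound by $p_1^t$.

Next let $\rho=W|0\rangle\langle0|W^\dagger$. Equation (4) gives

$$K=\Big(\frac q{q+1}\Big)^L\sum_A\overline{\operatorname{Tr}\rho_A^2},$$

where $A$ runs over all sets of sites. Divide the ring into $n$ blocks of any length $\ell$, and let $A_0$ be a union of blocks. At most $\lceil t/2\rceil$ gates cross a bond, so the Schmidt rank gives $\operatorname{Tr}\rho_{A_0}^2\ge\Pi^{|\partial A_0|}$, with $\Pi=q^{-t-1}$.

Assign to $A_0$ the sets $A$ that differ from it on less than half of every block. These families are disjoint. By (9), $\operatorname{Tr}\rho_A^2\ge q^{-|A\triangle A_0|}\operatorname{Tr}\rho_{A_0}^2$.

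The weights $(q/(q+1))^Lq^{-|A\triangle A_0|}$ describe independent flips with probability $1/(q+1)\le1/3$. Hoeffding's inequality and the sum over $A_0$ give

$$K\ge(1-e^{-\ell/18})^n\big[(1+\Pi)^n+(1-\Pi)^n\big].$$

Taking $n=1$ gives the first claim. For the bound by $q^{-t}/t$, take $\ell=O(t)$ with $e^{-\ell/18}\le\Pi/4$, and let $n\to\infty$. ∎

### C. The transition

For the upper bounds, work on the infinite line with vectors

$$\phi=|\cdots\sigma\sigma\rangle\otimes\phi_0\otimes|\sigma'\sigma'\cdots\rangle,$$

where $\phi_0$ occupies $n$ sites. Only finitely many gates act nontrivially on $\phi$. Let $\Omega$ be the all-$\uparrow$ vector.

Fix an entangling dressed dual-unitary $\nu_0$, and define from its parameters

$$\bar p=\max\big(p_1,\ (1-p_1)/h\big)\ge q^{-2}.$$

For every $\delta>0$ there are a neighbourhood of $\nu_0$ and a constant $C$ such that the next two lemmas hold for all $\nu$ in it and every product $M$ of $r$ consecutive layers.

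**Lemma 5. Magnon sector.** *If $\sigma=\sigma'={\uparrow}$ and $\phi\perp\Omega$, then $\|M\phi\|\le Ce^{\delta r}\bar p^{\,r}\|\phi\|$.*

**Lemma 6. Domain wall sector.** *If $\sigma\ne\sigma'$, then $\|M\phi\|\le Ce^{\delta(n+r)}q^{-r}\|\phi\|$.*

*Proof.* See Appendices B and C.

**Theorem 2. Transition of the scaling function.** *Consider the plain circuit. Let $\nu_0$ be dressed and dual-unitary, with $p_1<1$.*

*(a) If $p_1>1/q$, every $\nu$ in a neighbourhood of $\nu_0$ has $m_t>0$ for large $t$ and $w_t/m_t\to0$. Its scaling function is $2e^x$.*

*(b) If $p_1<1/q$, every $\nu$ in a neighbourhood of $\nu_0$ has $m_t/w_t\to0$. Its scaling function is $2\cosh x$.*

*(c) For $\nu_0$ itself, $L_{\rm Th}(t)^{-1/t}\to\max(p_1,1/q)$.*

*Proof.* Start with a neighbourhood on which $\gamma$ is uniform. Put $\ell=4t$ and $k_0=\lceil32\ln q/\gamma\rceil$. By (6), the terms $k>k_0$ contribute $O(q^{-4t})$ to $\mathcal A$ and $\mathcal B$.

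For $k\le k_0$, use (5). Cutting at the centres of the spin blocks identifies the evolution away from $X_\omega$ with evolution on the line. Since $G=G^\dagger$, the lemmas apply both above and below $X_\omega$.

For $\omega={\uparrow}*^k$ we have $\|X_\omega\Omega\|=q^{-k\ell}$. Removing $\Omega$ on both sides and applying Lemma 5 gives

$$|\alpha_k|\le e^{2\varepsilon(k+1)\ell}\big(C^2e^{\delta t}\bar p^{\,t-2s}+2q^{-\ell}\big)\qquad(k\ge1).$$

For $\omega={\uparrow}*^k{\downarrow}*^k$, the evolution is a tensor product of two domain wall problems. Applying Lemma 6 and taking a square root gives

$$|\beta_k|\le e^{2\varepsilon(k+1)\ell}\,C^2e^{\delta(2k\ell+t)}q^{2s-t}.$$

We may choose $\varepsilon$ and $\delta$ after $k_0$. So by (8), for every $\delta'>0$ there is a neighbourhood on which, for large $t$,

$$|m_t|\le(e^{\delta'}\bar p)^t,\qquad w_t\le(e^{\delta'}/q)^t.$$

In case (a), compare the bound on $w_t$ with $m_t+w_t\ge c\,p_1(\nu)^t$. In case (b), $\bar p<1/q$ because $h>q$, and we compare the bound on $m_t$ with $m_t+w_t\ge cq^{-t}/t$. For (c), let $\delta'\to0$ and use both lower bounds. ∎

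*Examples.* Dressed XYZ gates with couplings near $(\pi/4,\pi/4,a_z)$ have Ising scaling for $0\le a_z<\pi/12$. They have scaling function $2e^x$ for $\pi/12<a_z<\pi/4$. The dressed random phase gate followed by SWAP has scaling function $2e^x$ for every $q\ge2$ and every $v>0$.

No other choice of Thouless length restores (1) in case (a). Suppose $t,L\to\infty$ and $K(t,L)\to\kappa<\infty$. If $L/t$ stays bounded, Lemmas 1 and 3 give

$$|K-K_{\rm RMT}|\le e^{2\varepsilon L-\gamma(t-2s-1)}\to0$$

for small $\varepsilon$, so $\kappa=2$. If $L/t\to\infty$, then $K(t,2L)\to\kappa^2/2$, whereas (1) requires $\kappa^2-2$. These agree only at $\kappa=2$.

**Theorem 3. Range of scaling functions.** *For the plain circuit with entangling dressed gates, $L_{\rm Th}(t)\le Ctq^t$. Every scaling function, including those along subsequences of $t$, has the form*

$$\kappa(x)=e^x+e^{\vartheta x},\qquad-1\le\vartheta\le1.$$

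*Fixed gates attain both endpoints and the growth rate $q^t$. Every intermediate $\vartheta$ is attained by dual-unitary gates tuned with $t$.*

*Proof.* Lemma 4 gives the bound on $L_{\rm Th}$. By Theorem 1, a scaling function is $2e^{ax}\cosh a'x$ with $|a|+a'=1$. It is at least 2 by Lemma 4, so $a\ge0$. Put $\vartheta=a-a'$. Theorem 2 gives the endpoints and the rate.

Now follow a path in Example 3 with $p_1$ running over $[1/(q+1),3/4]$. Theorem 1 is uniform along it, and the eigenvalues of $\mathcal T$ are continuous. Hence $(m_t-w_t)/(m_t+w_t)$ is continuous along the path. It tends to $-1$ and $1$ at the two ends, so for large $t$ it takes any prescribed intermediate value. ∎

### D. Staggered TRS

**Theorem 4. Cancellation of domain walls.** *The staggered circuit has $w_t=0$ for every mixing $\nu$. For Haar gates, put $x_k=\mu^2\cos^2(k/2)$, where $k$ runs over the odd multiples of $2\pi/L$ in $(0,\pi)$. Then for all $t\ge1$,*

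$$K_{\rm plain}=K_{\rm RMT}\prod_k\Big[1+(1-\mu^2)\cot^2\tfrac k2\;x_k^{t-1}\Big],\qquad K_{\rm stag}=K_{\rm RMT}\prod_k\big(1-x_k^{t-1}\big). \tag{10}$$

*As $t\to\infty$, $K_{\rm plain}\to2\cosh x$ when $\frac L2\sqrt{1-\mu^2}\,\mu^{t-1}\to x$, and $K_{\rm stag}\to2e^{-x}$ when $L\mu^{2t-2}/(4\sqrt{\pi t})\to x$, for $x>0$.*

*Proof.* Write $\mathcal T=\mathcal T_2^2$, where $\mathcal T_2$ transfers across two sites. On a ring of $2n$ sites with $n\ge3$ odd, the staggered $U$ is antisymmetric, so $\operatorname{tr}\mathcal T_2^n=0$. The nonzero eigenvalues of $\mathcal T_2$ therefore come in opposite pairs. Those of $\mathcal T$ have even multiplicity, and so $w_t=0$. The Haar statements are proved in Appendix D. ∎

The staggered Haar circuit thus stays below the RMT value at all times. To leading order, its Thouless time is half that of the plain circuit.

## VI. Discussion and outlook

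In these circuits TRS leaves exactly two leading spatial eigenvalues, separated from the rest by a gap uniform in $t$. Ising scaling requires the further condition $|m_t|\ll w_t$. The random phase and Ginibre models of [5] have $m=O(w^2)$, so they cannot detect its failure. Their calculations are consistent with Theorem 1, but their scaling function does not extend to all generic gates.

The identity below (4) also gives an open set of exceptions, at the level of the second moment, to the periodic-boundary overlap law of [7].

Several questions remain open. We have not determined the scaling function at $p_1=1/q$, or the phase boundary away from dual unitarity. The neighbourhoods in Theorem 2 are not explicit. Our proofs use independence of the layers of $W$, so they do not apply to Floquet circuits.

## Appendix A: Estimates for mixing gates

### Proof of Lemma 1

Let $P_1,P_2$ be the corresponding Haar layers. We recall the known Haar bound [16,17]. The rule

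$$P|{\uparrow}{\downarrow}\rangle=\tfrac\mu2(|{\uparrow}{\uparrow}\rangle+|{\downarrow}{\downarrow}\rangle) \tag{A1}$$

moves a wall left or right and creates none. The range of $P_1$ is spanned by configurations that are constant on its pairs. On these, $P_1P_2P_1$ is block triangular in the number of walls. Every diagonal block with a wall is nonnegative, with column sums at most $\mu^2$. Since $P_1P_2P_1$ is self-adjoint, $\|P_2P_1-P_I\|\le\mu$.

Each $G_i$ commutes with $P_i$, fixes its range, and has norm at most $g$ on the complement. For a unit vector $\phi$ with $P_I\phi=0$, put $\delta_1=\|(1-P_1)\phi\|$ and $\delta_2=\|(1-P_2)G_1\phi\|$. Then

$$\|G_2G_1\phi\|\le\mu+\delta_1+\delta_2,\qquad\|G_2G_1\phi\|^2\le1-(1-g^2)(\delta_1^2+\delta_2^2).$$

Use the first bound if $\delta_1+\delta_2\le(1-\mu)/2$, and the second otherwise. ∎

### Proof of Lemma 2

This is a light-cone argument of the kind used in [18]. For one interval $B=I_0$, let $I_i$ be the union of the gates in the $i$th layer from the top that meet $I_{i-1}$. Gates outside these cones can be applied last, and they commute with every $Q_{B_j}$. The cones are disjoint, so it suffices to treat one.

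Group its layers in pairs from the top, as $D_1D_2\cdots$. The pair $D_i$ acts on $I_{2i}$ and commutes with $Q_{I_{2i}}$. Also $Q_I=Q_IQ_{I'}$ when $I\subset I'$. Therefore

$$Q_BD_1D_2\cdots=Q_B(D_1Q_{I_2})(D_2Q_{I_4})\cdots.$$

Each of the $\lfloor r/2\rfloor$ brackets has norm at most $e^{-2\gamma}$. For the other order, apply the same argument to $G^\dagger$, which is the averaged gate of $u^\dagger$. ∎

### Proof of Lemma 3

The vector $\psi_s=M_{0,s}b$ is $q^{2L}$ times a density matrix. Hence $|\langle X|\psi_s\rangle|\le\|X\|_\infty$ for every two-copy operator $X$.

Fix $r\ge2$ and take $L\ge5r$. Divide the ring into $n\le L/r$ blocks, with lengths between $r$ and $2r$. For a set $S$ of blocks, let

$$\psi^S=\prod_{B\in S}Q_B\prod_{B\notin S}P_B\,\psi_{s+r}.$$

These vectors form an orthogonal decomposition of $\psi_{s+r}$. We bound them in two ways.

First, the range of $P_B$ has an orthonormal basis proportional to $|{\uparrow}^B\rangle\pm|{\downarrow}^B\rangle$, whose elements have operator norm at most 2. Each site has an orthonormal basis of $q^4$ unitaries. Expanding in these bases gives

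$$\|\psi^S\|^2\le8^nq^{8r|S|}.$$

Second, one can select at least $|S|/5$ blocks of $S$ with disjoint $r$-neighbourhoods. Lemma 2 gives

$$\|\psi^S\|^2\le e^{-\gamma r|S|/5}\|\psi_s\|^2.$$

Choose $\theta\in(0,1)$ with $q^{8\theta}=e^{\gamma(1-\theta)/5}$. The geometric mean of the two bounds, with weights $\theta$ and $1-\theta$, is independent of $S$. Summing over $S$,

$$\|\psi_{s+r}\|^2\le16^{L/r}\|\psi_s\|^{2(1-\theta)}.$$

Since $\|b\|^2=q^{2L}$, iteration gives

$$L^{-1}\ln\|\psi_{jr}\|^2\le2(1-\theta)^j\ln q+\frac{\ln16}{\theta r}.$$

Take $r$ and $j\ge5$ large. The same proof applies to $b'$ and $G^\dagger$. ∎

## Appendix B: Magnon sector

We first note a continuity bound that is uniform in size. Let $G$ and $G^0$ both satisfy the mixing bound $g$, and put $H=G-P$ and $H_0=G^0-P$. A layer $\bigotimes(P+H)$ is block diagonal, with blocks $H^{\otimes k}$. Since $\|H^{\otimes k}-H_0^{\otimes k}\|\le kg^{k-1}\|G-G^0\|$, products of $r$ layers satisfy

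$$\|M-M^0\|\le\frac{r\|G-G^0\|}{1-g}. \tag{B1}$$

### Proof of Lemma 5

We may restrict to the spin space. There the complement of $\Omega$ is spanned by nonempty finite sets $B$ of particles.

By (3), the numbers $\mathsf p(B\to B')=h^{(|B'|-|B|)/2}G(B',B)$ are transition probabilities for one gate. Since $G$ is symmetric, the weight of a history is $\sqrt{\mathsf P_{\rm f}\mathsf P_{\rm b}}$. Here $\mathsf P_{\rm f}$ is its probability run forwards from its initial set, and $\mathsf P_{\rm b}$ is its probability run backwards from its final set.

For $\nu_0$, a nonempty gate outputs $\circ\bullet$ with probability at most $\bar p$, whatever its input. The same holds for $\bullet\circ$.

Follow the leftmost nonempty gate in each layer. If its left output is occupied, the next such gate has input $\circ\bullet$. Since $p_0=0$, that gate's left output is occupied too. Hence there is $i\in\{0,\dots,r\}$ such that the output is $\circ\bullet$ in exactly the first $i$ layers, and the input is $\circ\bullet$ in layers $i+2,\dots,r$. Define $j$ in the same way for the rightmost gate and $\bullet\circ$.

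Within a layer, the left and right requirements are either incompatible or concern independent gates. So histories with given $(i,j)$ have total forward probability at most $\bar p^{\,i+j}$ from any initial set. Their total backward probability is at most $\bar p^{\,2r-2-i-j}$ from any final set.

By Cauchy–Schwarz, they define an operator of norm at most $\bar p^{\,r-1}$. Summing over $(i,j)$,

$$\|M^0|_{\Omega^\perp}\|\le(r+1)^2\bar p^{\,r-1}.$$

Fix $r$ such that the right side is less than $e^{\delta r}\bar p^{\,r}$. By (B1), this larger bound holds near $\nu_0$. Iterating it proves the lemma. ∎

## Appendix C: Domain wall sector

We prove Lemma 6. We may restrict to the spin space and, by the spin flip, take $\uparrow$ on the left and $\downarrow$ on the right. Dual unitarity controls configurations with few walls, and the gap suppresses histories that keep many.

### Step 1: Configurations with few walls

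Let $\sigma,\sigma'$ be spin configurations with these boundary values, containing $n_w$ walls in total. For $r$ layers drawn from $\nu_0$, we claim

$$0\le\langle\sigma'|M^0|\sigma\rangle\le q^{n_w+1-r}. \tag{C1}$$

Keep the gates in a window so long that the others act trivially. On its leftmost site, cap the $r-1$ legs between layers with $\uparrow$. On its rightmost site, cap them with $\downarrow$.

For fixed gates, the normalised single-copy network is a pure state of its external legs. The amplitude in (C1) is the average purity of the set $A$ of legs capped by $\downarrow$.

Every internal wire joins a right leg of one gate to a left leg of another. By dual unitarity, the network is a unitary from its external left legs to its external right legs. The right legs are therefore maximally mixed, and (9) gives

$$\operatorname{Tr}\rho_A^2\le q^{|A_{\rm left}|-|A_{\rm right}|}.$$

The rightmost site contributes $r-1$ legs to $A_{\rm right}$. The two bottom legs of a first-layer gate are one left leg and one right leg. They cancel in the exponent unless $\sigma$ has a wall between them. The same holds at the top, which proves (C1).

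### Step 2: A norm that counts defects

Divide the line into cells of length $\tau$, a large multiple of 8. On each cell write $1=E_\uparrow+E_\downarrow+E_*$, where $E_*=Q$ and

$$E_\sigma=|\sigma^\tau\rangle\langle\sigma^*|,\qquad\langle\sigma^*|=\frac{\langle\sigma^\tau|-q^{-\tau}\langle\bar\sigma^\tau|}{1-q^{-2\tau}}.$$

Here $\bar\sigma$ is the opposite spin. These three idempotents annihilate one another, and their norms sum to at most 5.

They decompose $\phi$ into finitely many components $\phi_\omega$, labelled by words. Put $\|\phi\|_1=\sum_\omega\|\phi_\omega\|$, and use the same symbol for the induced operator norm. Then

$$\|\phi\|\le\|\phi\|_1\le5^{n/\tau+2}\|\phi\|. \tag{C2}$$

A *defect* of $\omega$ is a star, or a pair of adjacent opposite spins. The boundary values force the number $d$ of defects to be at least one.

Let $Y$ be the product of $\tau/4$ layers. Index each defect by its leftmost cell, and select the largest residue class of indices modulo 3. This gives at least $d/3$ defects separated by whole cells.

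A star lies in the range of $Q$. An opposite pair is a tensor factor of $\phi_\omega$, and it lies in the range of the two-cell $Q$ up to a vector of norm $2q^{-\tau}$. Also, $Y$ can change at most $3d$ cells. Lemma 2 therefore gives, for large $\tau$,

$$\|Y\phi_\omega\|_1\le5^{3d}\big(e^{-\gamma(\tau/4-1)}+2q^{-\tau}\big)^{d/3}\|\phi_\omega\|\le e^{-\gamma\tau d/16}\|\phi_\omega\|. \tag{C3}$$

This bound is uniform near $\nu_0$. In particular, $\|Y\|_1\le1$.

### Step 3: Finding two times with few defects

Fix an integer $N\ge3$, and put

$$d_0=\lceil4N\ln q/\gamma\rceil,\qquad r_0=N\tau^2/4.$$

Let $E$ keep the words with $d\le d_0$, and put $\bar E=1-E$. By (C3), $\|(Y\bar E)^\tau\|_1\le q^{-r_0}$. Telescoping gives two identities,

$$Y^\tau=(Y\bar E)^\tau+\sum_{i=0}^{\tau-1}Y^{\tau-i}E(Y\bar E)^i=(Y\bar E)^\tau+\sum_{i=0}^{\tau-1}(Y\bar E)^iYEY^{\tau-1-i}.$$

Apply the first to the earliest $\tau$ factors of $Y^{N\tau}$, and the second to the latest $\tau$ factors. This yields

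$$\|Y^{N\tau}\|_1\le3q^{-r_0}+\tau^2\max_{(N-2)\tau\le j\le N\tau}\|EY^jE\|_1. \tag{C4}$$

Take a unit vector $\phi_\omega$ with at most $d_0$ defects. The defects and their light cones under $Y^j$ cover at most $d_0N\tau$ cells, which we call affected. At most $3^{d_0N\tau}$ output words occur.

For an output word $\omega'$ with at most $d_0$ defects, the norm of its component equals $|\langle\chi|Y^j\phi_\omega\rangle|$. Here $\langle\chi|$ is the product of a unit covector on the star cells, the covectors $\langle\sigma^*|$ on the other affected cells, and $\langle\sigma^\tau|$ elsewhere.

A unit vector on $k$ spins has spin-basis coefficients of total modulus at most $2^k$, since the one-site Gram matrix is at least $1/2$. The coefficients of $\langle\sigma^*|$ have total modulus at most 2. So both $\phi_\omega$ and $\chi$ are combinations of configurations with $O(d_0N\tau)$ walls, with coefficients of total modulus $e^{O(d_0N\tau)}$.

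For $\nu_0$, (C1) now gives

$$\|EY^jE\|_1\le e^{C(q)d_0N\tau}\,q^{-(1-2/N)r_0}.$$

Since $r_0$ is quadratic in $\tau$, we can choose $N$ and then $\tau$ so that the right side of (C4) is strictly less than $e^{\delta r_0}q^{-r_0}$. We also require $5^{1/\tau}\le e^\delta$.

By (B1), replacing $\nu_0$ with $\nu$ changes $\|EY^jE\|_1$ by at most $5^{d_0N\tau}r_0\|G-G^0\|/(1-g)$. Hence $\|Y^{N\tau}\|_1\le e^{\delta r_0}q^{-r_0}$ on a neighbourhood of $\nu_0$. The operator $Y^{N\tau}$ consists of $r_0$ layers. Iterating and using (C2) proves Lemma 6. ∎

## Appendix D: Haar gates

The Haar second moment is known to be a free-fermion problem [19]. We evaluate it with our two boundary states.

Put $n=L/2$. After the first layer, the state is $(1+q^{-2})^{-n}$ times the sum of all configurations of the $n$ pair spins. By (A1), each later layer moves every wall by $\pm\frac12$ with weight $\mu/2$, and walls that meet annihilate.

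The final weight is 1 for the plain circuit. For the staggered circuit it is the product of the pair spins, counted as $\pm1$. Since $n$ is even, this equals $(-1)^{\sum j_i}$ for walls at integer labels $j_i$.

Represent the walls $j_1<\dots<j_{2a}$ by the Grassmann monomial $\theta_{j_1}\cdots\theta_{j_{2a}}$, with $\theta_{j+n}=-\theta_j$. Each wall set comes from two spin configurations. The Pfaffian of a skew matrix with ones above the diagonal is 1, which gives the following description.

- The initial state is $\exp(\sum_{i<j}\theta_i\theta_j)$.
- A layer applies $\exp(\frac{\mu^2}4\sum_j\partial_{j+1}\partial_j)$, and then substitutes $\theta_j\mapsto\frac\mu2(\theta_{j-1/2}+\theta_{j+1/2})$.
- The final weight is obtained by applying $\exp(\sum_{i<j}(\pm1)^{j-i}\partial_j\partial_i)$ and setting $\theta=0$.

These operations are translation invariant, so they factorise over momentum pairs $(k,-k)$. Put

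$$\xi_k=\frac2n\sum_{i<j}\sin[k(j-i)]\,\theta_i\theta_j.$$

Since $\sum_{r=1}^{n-1}\sin kr=\cot\frac k2$, the initial state is $\prod_k(1+\cot\frac k2\,\xi_k)$. A layer sends $\xi_k$ to $x_k(\tan\frac k2+\xi_k)$. The final weight sends $\xi_k$ to $c_k=\cot\frac k2$ for the plain circuit, and to $c_k=-\tan\frac k2$ for the staggered one. Hence

$$K=2(1+q^{-2})^{-n}\prod_k\Big[\sum_{j=0}^{t-1}x_k^j+c_k\cot\tfrac k2\;x_k^{t-1}\Big].$$

From $1-x_k=|q^2-e^{ik}|^2/(q^2+1)^2$ we get $\prod_k(1-x_k)=(q^L+1)/(q^2+1)^n$. Summing the geometric series gives (10).

In the plain scaling limit, the factor with $k=(2j+1)\pi/n$ tends to $1+4x^2/[(2j+1)\pi]^2$. The bound $\cot u\le1/u$ justifies taking the limit of the product, which is $\cosh x$.

In the staggered limit, $\max_kx_k^{t-1}\to0$. For $n\ge t$,

$$\sum_kx_k^{t-1}=\frac L4\Big(\frac\mu2\Big)^{2t-2}\binom{2t-2}{t-1}\longrightarrow x.$$

The product therefore tends to $e^{-x}$, which completes the proof of Theorem 4. ∎
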